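\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{sectsty}
\usepackage[round]{natbib}
\allsectionsfont{\sffamily}

\newtheoremstyle{thm-sf}{}{}{\itshape}{}{\sffamily\bfseries}{.}{ }{}
\theoremstyle{thm-sf}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\PR}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Mscr}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ANN}{\mathrm{ANN}}
\newcommand{\TS}{\mathrm{TS}}

\title{\textsf{\textbf{Offer Sets in Sub-Linear Time from a Random Threshold}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that assembles recommendations while a page loads has no time to read its whole catalog. Farias, Li, and Sinha showed that it does not have to. When rewards are submodular and decay with distance in a metric embedding, near neighbor search yields an approximately optimal offer set in time sub-linear in the number of items. Their proof samples candidate items through a hierarchy of distance scales, each with its own tuned sampling rate.

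We give a simpler proof that needs no hierarchy. A sample is drawn by choosing one uniformly random threshold and retrieving the items whose reward reaches it. Cutting the catalog into random blocks makes this retrieval a plain near neighbor query on each block, and Markov's inequality shows that it succeeds. Our analysis also removes the multiplicative error term from the original guarantee and a logarithmic factor from its runtime.
\end{abstract}

\section{Introduction}

Online retailers and media services must choose a handful of items for each visitor, out of millions, within milliseconds. Approximate near neighbor (ANN) search is fast enough for this, but it only finds items close to one point. A visitor may have several interests, and similar items compete for attention, so the closest items need not form a good set. Greedy submodular maximization accounts for both effects, but it examines every item.

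\citet{FLS}, henceforth FLS, showed how to combine the two tools. They use ANN queries to sample a small pool of candidates, in which each item appears with probability comparable to its stand-alone reward, and they run the greedy algorithm on the pool. The difficulty is the sampling. FLS approximate the decay of reward with distance by a staircase with logarithmically many steps. They attach a subsample of the catalog and an ANN structure to each step, and they choose the subsampling rates so that the steps together give the right probabilities. We show that none of this calibration is needed.

\subsection{Our Contributions}

The problem is to choose at most $k$ of $n$ items for a user who is a mixture of $m$ types. The main theorem of FLS (their Theorem 1) gives expected reward $(1-e^{-1})[(1-\epsilon_1)\OPT-\epsilon_2]$ in amortized time
\begin{equation}\label{eqFLS}
O\left((n^\alpha\log n+kmn^\beta)\,\frac{k}{\epsilon_2}\log\frac{k}{\epsilon_1}\right),
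\end{equation}
where $\alpha,\beta<1$ are exponents supplied by the model. We keep their plan of sampling and then running greedy, and we replace the proofs of both of its ingredients.

\begin{enumerate}
\item {\bfseries\sffamily Sampling with One Threshold:} If $t$ is uniform on $(0,1]$, a reward $x\in[0,1]$ is at least $t$ with probability exactly $x$. The desired sampling probabilities therefore need no approximation. Each sample uses a single radius, and it only has to find an item above the threshold with constant probability.

\item {\bfseries\sffamily A Direct Bound on the Loss:} FLS split the optimal set into high and low reward items and apply a union bound to the former. We use linearity of expectation instead. This allows $\epsilon_1=0$ and removes the factor $\log(k/\epsilon_1)$ from \eqref{eqFLS}. With our sampler, the factor $\log n$ also disappears whenever $\alpha\ne\beta$.
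\end{enumerate}

The only outside result we use is the classical guarantee for the greedy algorithm. After a review of related work, Section~\ref{secModel} states the model and Section~\ref{secOverview} reduces the problem to sampling. Section~\ref{secDetail} gives the sampler and deduces the theorem, and Section~\ref{secConclusion} concludes. The short analysis of the sampler is in Appendix~\ref{appProof}.

\subsection{Related Work}

Our argument draws on three lines of work.

\paragraph{Sub-Linear Offer Set Optimization:} The closest work is FLS, which contains the only earlier proof of the theorem that we know. The model, the two-stage algorithm, and the target sampling probabilities are theirs. So is the observation that different items may be sampled in an arbitrarily correlated way, which a common threshold exploits fully. \citet{ALNV} later gave a sub-linear algorithm for a different class of objectives, defined by one-layer transformers.

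\paragraph{Sampling through Near Neighbor Search:} Subsampling at many scales and then searching for near neighbors is also used in kernel density estimation \citep{BCIS,CKNS}. The latter paper bounds the sizes of level sets as we do in \eqref{eqBall}. \citet{APS} cut a random permutation of the data into segments so that each segment holds few neighbors of the query. Their goal is to draw one uniformly random neighbor. We use the same device to keep ANN structures from being overloaded.

\paragraph{Random Thresholds:} Comparing many numbers with one uniform threshold is a standard coupling. It underlies the Lov\'asz extension \citep{Lovasz} and coordinated sampling \citep{CK}. Our contribution is to observe that this coupling, together with random blocks, can replace the multi-scale construction of FLS.

\section{Model and Assumptions}\label{secModel}

We work in the model of FLS. A set $V$ of $n$ items lies in a metric space $(\Mscr,d)$, whose points also represent user types. Offering $S\subset V$ to type $u$ earns $f(S,u)\in[0,1]$. A user is a random type $U$, uniform over $m$ given points of $\Mscr$. Writing $g(S)=\E[f(S,U)]$, the benchmark is
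\[
\OPT=\max_{S\subset V,\ |S|\le k} g(S).
\]

A data structure is built once and shared by all users. As in FLS, its construction is amortized away, so \emph{amortized runtime} means expected time per user. Expectations include the randomness of the construction. Evaluating $f$ or drawing from $U$ takes unit time, so evaluating $g$ takes time $O(m)$.

\begin{assumption}\label{asSub}
Each set function $f(\cdot,u)$, $u\in\Mscr$, is monotone and submodular.
\end{assumption}

Being an average of such functions, $g$ is non-negative, monotone, and submodular.

\subsection{The Embedding}

The other two assumptions share constants $c>1$ and $\beta\in[0,1)$. The first says that the space supports near neighbor search. We need it only with failure probability $1/2$.

\begin{assumption}\label{asANN}
There is an exponent $\alpha=\alpha(c,\beta,1/2)\in[0,1)$ such that every finite $W\subset\Mscr$ and radius $\gamma>0$ admit a randomized data structure $\ANN[W,\gamma]$ with the following properties. A query $u\in\Mscr$ reports a subset of $W$ in time $O(|W|^\alpha)$. If at most $|W|^\beta$ points of $W$ are within distance $c\gamma$ of $u$, then each point of $W$ within distance $\gamma$ of $u$ is reported with probability at least $1/2$.
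\end{assumption}

The second says that rewards decay with distance and have a sub-linear total.

\begin{assumption}\label{asDecay}
Some non-increasing $p:[0,\infty)\to[0,1]$ satisfies, for all $u\in\Mscr$ and $v\in V$,
\[
f(\{v\},u)\le p(d(v,u))
\qquad\text{and}\qquad
\sum_{w\in V}p\left(\frac{d(w,u)}{c}\right)\le n^\beta .
\]
\end{assumption}

We take $p$ to be left-continuous, so that the sets $\{x:p(x)\ge t\}$ are closed. FLS use this convention implicitly, and Appendix~\ref{appConv} explains how to arrange it for any $p$. Logarithms are natural, and constants in $O(\cdot)$ may depend on $\Mscr$, $c$, and $\beta$.

\section{Algorithm Overview}\label{secOverview}

Suppose that we can draw a random set $A\subset V$ with
\begin{equation}\label{eqTarget}
\tfrac14\, g(\{v\})\le \PR(v\in A)\le g(\{v\})\qquad\text{for all } v\in V.
\end{equation}
Given an integer $s\ge1$, the algorithm has two steps:
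\begin{itemize}
\item[(a)] Let $\tilde V$ be the union of $s$ independent copies of $A$.
\item[(b)] Choose up to $k$ items from $\tilde V$ greedily.
\end{itemize}
The upper bound in \eqref{eqTarget} keeps the pool $\tilde V$ small. The lower bound keeps it valuable, because an item is likely to be missed only if it is worth little.

\begin{lemma}\label{lemPool}
Let $S^*$ be an optimal offer set. Then $\E|\tilde V|\le sn^\beta$, and
\begin{equation}\label{eqLoss}
\OPT-\E[g(S^*\cap\tilde V)]\;\le\;\sum_{v\in S^*}g(\{v\})\,e^{-s g(\{v\})/4}\;\le\;\frac{2k}{s}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemPool}]
Since $p(x)\le p(x/c)$, Assumption~\ref{asDecay} gives $\E|A|\le\sum_{v} g(\{v\})\le n^\beta$, which bounds the size. By submodularity and non-negativity,
\[
g(S^*)-g(S^*\cap\tilde V)\le\sum_{v\in S^*\setminus\tilde V}g(\{v\}).
\]
Take expectations and use $\PR(v\notin\tilde V)\le(1-g(\{v\})/4)^s\le e^{-sg(\{v\})/4}$. The last inequality in \eqref{eqLoss} holds because $xe^{-sx/4}\le 4/(es)\le 2/s$ for all $x\ge0$.
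\end{proof}

\section{Our Approach in Detail: Threshold Sampling}\label{secDetail}

It remains to achieve \eqref{eqTarget} in sub-linear time. We first do so for a single type $u$, and then assemble the theorem.

\subsection{Retrieving the Items Above a Random Threshold}

For $t$ uniform on $(0,1]$, the set $\{v: f(\{v\},u)\ge t\}$ contains each $v$ with probability $f(\{v\},u)$. It lies in a ball around $u$ whose radius depends only on $t$, which suggests one near neighbor query. The obstacle is that the ball enlarged by the factor $c$ may hold $n^\beta/t$ items, while Assumption~\ref{asANN} tolerates only $n^\beta$. We therefore cut $V$ into random blocks. On average, a block of $b$ items receives at most $bn^{\beta-1}/t$ items of the enlarged ball, and it tolerates $b^\beta$. We choose $b$ so that the first number is a quarter of the second.

\begin{definition}[Threshold Sampling]\label{defTS}
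Draw $t$ uniformly from $(0,1]$, and define the real number $b>0$ by
\[
t=4\,(b/n)^{1-\beta}.
\]
If $b\ge1$, put $V$ in uniformly random order and cut it into consecutive blocks of $\lfloor b\rfloor$ items, the last possibly shorter. On each block $W$, build $\ANN[W,\gamma]$ with fresh randomness and radius
\[
\gamma=\max\bigl(\{x:p(x)\ge t\}\cup\{\gamma_0\}\bigr).
\]
On a query $u$, collect the items reported by all the blocks, or all of $V$ if $b<1$. The output $\TS(u)$ consists of the collected items $v$ with $f(\{v\},u)\ge t$.
\end{definition}

Here $\gamma_0>0$ is any number such that distinct items are more than $2c\gamma_0$ apart. Its only role is to keep the radius positive. The radius is also finite: if $p\ge t$ everywhere, then $nt\le n^\beta$ by Assumption~\ref{asDecay}, and so $b<1$. The next lemma is proved in Appendix~\ref{appProof}.

\begin{lemma}\label{lemTS}
For every type $u$ and item $v$,
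\[
\tfrac14 f(\{v\},u)\le\PR(v\in\TS(u))\le f(\{v\},u).
\]
The expected time of a query is $O(n^\alpha\log n+n^\beta)$, and it is $O(n^\alpha+n^\beta)$ if $\alpha\ne\beta$.
\end{lemma}

\subsection{Putting the Pieces Together}

In preprocessing, we build $s$ independent copies of $\TS$. When a user arrives, we query each copy at its own independent draw from $U$. Averaging Lemma~\ref{lemTS} over $U$ shows that the $s$ outputs are independent copies of a set satisfying \eqref{eqTarget}. Their union is $\tilde V$.

The greedy algorithm then starts from the empty set and repeatedly adds the item of $\tilde V$ that increases $g$ the most, until it has $k$ items or none remain. This takes time $O(km|\tilde V|)$. For non-negative monotone submodular $g$, its value is at least $(1-e^{-1})g(S)$ for every $S\subset\tilde V$ with $|S|\le k$ \citep{NWF}. We obtain the theorem of FLS, with a sharper bound as well.

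\begin{theorem}\label{thmMain}
Under Assumptions~\ref{asSub}--\ref{asDecay}, for all $\epsilon_1,\epsilon_2\in(0,1]$, there are a data structure and an algorithm with expected reward at least
\[
(1-e^{-1})\bigl[(1-\epsilon_1)\OPT-\epsilon_2\bigr]
\]
and amortized runtime
\[
O\left((n^\alpha\log n+kmn^\beta)\,\frac{k}{\epsilon_2}\log\frac{k}{\epsilon_1}\right),
\qquad \alpha=\alpha(c,\beta,1/2).
\]
Moreover, expected reward $(1-e^{-1})(\OPT-\epsilon_2)$ is attainable in amortized time $O\bigl((n^\alpha\log n+kmn^\beta)k/\epsilon_2\bigr)$. In both bounds, the factor $\log n$ can be dropped if $\alpha\ne\beta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
The expected reward is at least $(1-e^{-1})\,\E[g(S^*\cap\tilde V)]$. By the two lemmas, the expected time is $O(s(n^\alpha\log n+kmn^\beta))$, without the logarithm if $\alpha\neq\beta$. Taking $s=\lceil 2k/\epsilon_2\rceil$ in \eqref{eqLoss} proves the second claim, and hence the first whenever $k/\epsilon_1\ge2$.

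Only the corner case $k=1$, $\epsilon_1>1/2$ is left. We may assume $\epsilon_2<1-\epsilon_1\le\log(1/\epsilon_1)$, since otherwise the empty set meets the guarantee. Then $s=\lceil(4/\epsilon_2)\log(1/\epsilon_1)\rceil$ fits the time bound. By \eqref{eqLoss}, the loss is at most $\OPT\, e^{-s\OPT/4}$. This is at most $\epsilon_1\OPT$ if $\OPT\ge\epsilon_2$, and at most $\epsilon_2$ otherwise.
\end{proof}

\section{Conclusion}\label{secConclusion}

The guarantee of FLS follows from three elementary facts. A uniform threshold selects each item with probability equal to its reward. A small random block rarely holds too many neighbors of the query. Missing an item costs at most its stand-alone reward. We have not run experiments, so how threshold sampling compares with the original scheme in practice remains to be seen.

\appendix

\section{Proof of Lemma~\ref{lemTS}}\label{appProof}

\paragraph{Sampling Probabilities:} The item $v$ can be output only if $t\le f(\{v\},u)$, an event of probability $f(\{v\},u)$. So fix such a $t$. It suffices to show that $v$ is collected with probability at least $1/4$. This is certain if $b<1$, so let $b\ge1$. Since $p(d(v,u))\ge t$, we have $d(v,u)\le\gamma$.

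Let $B=\{w\in V: d(w,u)\le c\gamma\}$. If $\gamma=\gamma_0$, then $|B|\le1$. Otherwise $p(\gamma)\ge t$, so each $w\in B$ contributes at least $t$ to the sum in Assumption~\ref{asDecay}. In both cases $t|B|\le n^\beta$, that is,
\begin{equation}\label{eqBall}
\frac{|B|}{n}\le\frac{n^{\beta-1}}{t}=\frac{b^{\beta-1}}{4}.
\end{equation}

Condition on the position of $v$ in the random order. This fixes the size $\ell\le b$ of its block $W$, and every other item lies in $W$ with probability $(\ell-1)/(n-1)\le\ell/n$. Hence the number $X$ of items of $B\setminus\{v\}$ in $W$ satisfies
\[
\E[X]\le\frac{\ell|B|}{n}\le\frac{\ell\, b^{\beta-1}}{4}\le\frac{\ell^\beta}{4}.
\]
The condition in Assumption~\ref{asANN} fails for $W$ only if $1+X>\ell^\beta$. In that case the integer $X$ is at least $1$, so $2X>\ell^\beta$. By Markov's inequality, this has probability at most $1/2$. Whenever the condition holds, $\ANN[W,\gamma]$ reports $v$ with probability at least $1/2$. Thus $v$ is collected with probability at least $1/4$.

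\paragraph{Runtime:} We have $b<1$ exactly when $t<t_0:=4n^{\beta-1}$, so scanning $V$ contributes $O(t_0n)=O(n^\beta)$ to the expected time. For $t\ge t_0$, we query $O(n/b)$ blocks at cost $O(b^\alpha)$ each, which also pays for filtering their reports. The total is $O(nb^{\alpha-1})=O(n^\alpha t^{-\theta})$, where $\theta=(1-\alpha)/(1-\beta)$. This case arises only if $t_0\le1$, and then
\[
\int_{t_0}^1 n^\alpha t^{-\theta}\,dt=
\begin{cases}
O(n^\alpha) & \text{if } \alpha>\beta,\\
O(n^\alpha\log n) & \text{if } \alpha=\beta,\\
O(n^\alpha t_0^{1-\theta})=O(n^\beta) & \text{if } \alpha<\beta.
\end{cases}
\]
Adding the two contributions completes the proof. \qed

\section{Remarks on the Conventions}\label{appConv}

\paragraph{Left-Continuity:} FLS set $\gamma_r=\sup\{x:p(x)\ge2^{-r}\}$, and the proof of their Lemma 2 bounds the number of items within distance $c\gamma_r$ by treating this supremum as attained. Our convention is the same one, and it can be arranged for any $p$ as follows. Let $D$ be a finite set containing the distances between the items and the types of the users to be served. Such a set exists for any finite population of users, and at fixed numerical precision one can take all representable numbers. Replace $p$ by
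\[
\bar p(x)=\max\bigl(\{p(y):y\in D,\ y\ge x\}\cup\{0\}\bigr).
\]
This function is non-increasing and left-continuous, is at most $p$, and equals $p$ on $D$. So Assumption~\ref{asDecay} holds with the same $c$ and $\beta$ at every type queried, which is all that the proof uses.

If $p$ is not left-continuous and no such $D$ is available in advance, one can instead use its left limit $p^-$, with $p^-(0)=p(0)$. For every $c'\in(1,c)$ we have $p\le p^-$ and $p^-(x/c')\le p(x/c)$, so the theorem then applies with exponent $\alpha(c',\beta,1/2)$.

\paragraph{Near Neighbor Structures on Subsets:} FLS state Assumption~\ref{asANN} for a set of $n$ points and then apply it to subsets of $V$. We have measured each structure by the size of the set it stores. One could instead read the assumption as giving every subset of $V$ the tolerance $n^\beta$ and the query time $O(n^\alpha)$. Under that reading, scan $V$ for $t<t_0$ as before, and take $b=nt/4$ for $t\ge t_0$. Then $\E[X]\le b|B|/n\le n^\beta/4$, and the same use of Markov's inequality gives the probability bound. There are $O(1/t)$ blocks, so the expected query time is again $O(n^\alpha\log n+n^\beta)$. Both guarantees of Theorem~\ref{thmMain} follow, with the factor $\log n$ retained.

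\end{document}
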